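\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Counterexamples in sampled Gabor phase retrieval at the critical density: A zero--one law and a $3/4$-theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
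Sampled Gabor phase retrieval asks whether a signal in $L^2(\bbR)$ is determined, up to global phase, by its Gabor transform magnitudes on a discrete set. On lattices, the signals for which this fails are known to be dense, while the Gaussian is known to be determined if the density exceeds one. Here, we establish how far these statements go. For every separated set of lower Beurling density at least one, we prove a zero--one law: the counterexamples are meagre if the set remains a uniqueness set for the Fock space whenever finitely many points are removed, and they contain an open dense set otherwise. On lattices of density one, we describe the counterexamples explicitly and find the Gaussian among them. We then move the points $\lambda$ of such a lattice by $\delta_\lambda$. If $\limsup |\lambda||\delta_\lambda|<3/4$, every non-zero finite sum of Hermite functions remains a counterexample, even after finitely many samples are added. The constant is sharp: each such sum of degree $k$ is determined by a perturbation, adapted to it, with $\limsup |\lambda||\delta_\lambda|=3/4$ and $k$ added points. No point of this set can be omitted.
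\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, Gabor transform, Fock space, critical density, Liouville set
\end{IEEEkeywords}

\section{Introduction}

Many imaging devices and audio algorithms have access to intensities only, so that the phase has to be reconstructed. In Gabor phase retrieval, the data are magnitudes of
\[
\calG f(x,\omega):=2^{1/4}\int_\bbR f(t)\rme^{-\pi(t-x)^2}\rme^{-2\pi\rmi t\omega}\,\rmd t,
\]
where $f\in L^2(\bbR)$. They can determine $f$ at best up to global phase, and we write $f\sim g$ if $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$. We study the sampled problem, in which $|\calG f|$ is known on a discrete set.

\begin{definition}[Counterexamples {\cite{ABW}}]
For $\Gamma\subset\bbR^2$, let $\frC(\Gamma)$ be the set of $f\in L^2(\bbR)$ for which some $g\in L^2(\bbR)$ satisfies $g\not\sim f$ and $|\calG g|=|\calG f|$ on $\Gamma$. Its elements are the \emph{counterexamples} on $\Gamma$. All other signals are \emph{determined} on $\Gamma$.
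\end{definition}

\subsection{Prior arts: The size of the set of counterexamples}

No lattice determines all signals \cite{AW,GL}, although some irregular separated sets do \cite{DGLT}. Our starting point is the work of Alaifari, Bartolucci and Wellershoff \cite{ABW} (see also \cite{ABSW}). They prove that $\frC(\Lambda)$ is dense in $L^2(\bbR)$ for every lattice $\Lambda$, and that the Gaussian is determined on $a\bbZ^2$ for $0<a<1$.

The second result rests on a theorem of Iyer \cite{Iyer} and Pfluger \cite{Pfluger}, which implies that $a\bbZ^2$ is a \emph{Liouville set}: functions in the Fock space that are bounded on it are constant. Grohs, Liehr and Rathmair \cite{GLR} introduced this term. They showed that Liouville sets lie strictly between sets of stable sampling and uniqueness sets, and that a lattice is a Liouville set exactly if its density exceeds one. Wellershoff \cite{W} proved that all finite sums of Hermite functions are determined on every separated set of lower Beurling density greater than one. Under additional geometric conditions, he obtained the same for signals whose Bargmann transform has exponential type. His paper also records the question of whether $\frC(\Gamma)$ or its complement is the larger set.

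On the other hand, if $\Gamma$ is separated and has upper Beurling density less than one, then a non-zero Gabor transform vanishes on $\Gamma$ \cite{SW}, and every signal is a counterexample. This leaves the critical density one, at which not even linear uniqueness is decided by the density \cite{Perelomov,ALS,HY}.

\subsection{Our contributions}

First, we decide which of the two sets is larger, in the sense of Baire category, for all separated sets of lower density at least one (Theorem~\ref{thm:law}). The answer depends on a linear condition: \emph{the counterexamples are meagre if $\Gamma$ has infinite excess, and they contain an open dense set otherwise}. Within this class, the sets of infinite excess are exactly the Liouville sets, and exactly the sets on which all finite sums of Hermite functions are determined. Above density one, meagreness follows quickly from \cite{W}. The main novelty is at density one, where both cases occur.

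Second, we describe $\frC(\Lambda)$ explicitly for lattices of density one (Theorem~\ref{thm:lattice}). It contains every non-zero signal whose Bargmann transform has exponential type. In particular, the condition $a<1$ in \cite{ABW} cannot be relaxed to $a\le1$.

Third, we find how far a lattice of density one has to be moved before it determines the Gaussian, or any other given non-zero finite sum of Hermite functions. \emph{The threshold for the displacement of the point $\lambda$ is asymptotic to $3/(4|\lambda|)$} (Theorems~\ref{thm:lower} and~\ref{thm:construction}). Our name for this result alludes to Kadec's $1/4$-theorem \cite{Kadec}. The extremal sets depend on the signal and are not Liouville sets, so they are out of reach of the method of \cite{ABW}. Uniqueness comes from a quadrature formula with positive weights instead.

\subsection*{Notation}

We identify $(x,\omega)\in\bbR^2$ with $z=x-\rmi\omega\in\bbC$. The open disc of centre $z$ and radius $r$ is $B(z,r)$, and $\langle z\rangle:=2+|z|$. A set $\Gamma$ is \emph{separated} if the distances between its points are bounded below by a positive constant. Its lower Beurling density is
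\[
D^-(\Gamma):=\liminf_{r\to\infty}\inf_{z\in\bbC}\frac{\#(\Gamma\cap B(z,r))}{\pi r^2}.
\]
``Almost all'' means all but finitely many.

\section{The Bargmann transform and the sigma function}

The Fock space $\calF^2$ consists of the entire functions with $\|F\|^2:=\int_\bbC|F(z)|^2\rme^{-\pi|z|^2}\rmd A(z)<\infty$. The Bargmann transform $f\mapsto F$ is unitary from $L^2(\bbR)$ onto $\calF^2$, and
\[
|\calG f(z)|=|F(z)|\rme^{-\pi|z|^2/2}\le\|F\|
\]
\cite{Groechenig}. We identify $f$ with $F$ throughout. The Gaussian corresponds to $F=1$. A \emph{Hermite sum} (of degree $k$) is a signal for which $F$ is a polynomial (of degree $k$). Hermite sums are dense. We also use the standard estimate \cite{Zhu}
\begin{equation}\label{eq:local}
|F(z)|^2\rme^{-\pi|z|^2}\le C\int_{B(z,1)}|F(\zeta)|^2\rme^{-\pi|\zeta|^2}\rmd A(\zeta),
\end{equation}
and the fact that $F(z)/(z-a)$ and $zF(z)/(z-a)$ belong to $\calF^2$ if $F\in\calF^2$ and $F(a)=0$.

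\begin{definition}
A set $\Gamma$ is a \emph{uniqueness set} if no non-zero $F\in\calF^2$ vanishes on it. It has \emph{infinite excess} if $\Gamma\setminus W$ is a uniqueness set for every finite $W$. A \emph{generating function} of $\Gamma$ is an entire function $G$ with simple zeros, zero set $\Gamma$ and $|G(z)|\le C\langle z\rangle^{C}\rme^{\pi|z|^2/2}$.
\end{definition}

From now on, $\Lambda=\omega_1\bbZ+\omega_2\bbZ$ is a lattice of density one, that is, $|\Im(\overline{\omega_1}\omega_2)|=1$. Put $\epsilon_\lambda:=1$ for $\lambda\in2\Lambda$ and $\epsilon_\lambda:=-1$ for $\lambda\in\Lambda\setminus2\Lambda$. Multiplying the Weierstrass sigma function of $\Lambda$ by a suitable factor $\rme^{cz^2}$ gives an entire function $\sigma$ with simple zeros exactly on $\Lambda$, with $\sigma'(0)=1$ and with
\begin{equation}\label{eq:sigma}
\sigma(z+\lambda)=\epsilon_\lambda\rme^{\pi\overline\lambda z+\pi|\lambda|^2/2}\sigma(z),\qquad\lambda\in\Lambda
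\end{equation}
(see \cite{Perelomov,GrL}). Hence $|\sigma(z)|$ is comparable to $\operatorname{dist}(z,\Lambda)\rme^{\pi|z|^2/2}$, and $\sigma'(\lambda)=\epsilon_\lambda\rme^{\pi|\lambda|^2/2}$.

Let $\Omega_m:=\{s\omega_1+t\omega_2:|s|,|t|\le m+\frac12\}$. The next lemma applies to $G=\sigma$, in which case it goes back to Perelomov \cite{Perelomov}.

\begin{lemma}\label{lem:residue}
Let $G$ be entire, with simple zeros and zero set $\Gamma$. Suppose that $|G(z)|\ge c\rme^{\pi|z|^2/2}$ on $\partial\Omega_m$, for some $c>0$ and all large $m$. Then $\Gamma$ is a uniqueness set and, for $H\in\calF^2$,
\[
\liminf_{m\to\infty}\Big|\sum_{\gamma\in\Gamma\cap\Omega_m}\frac{H(\gamma)}{G'(\gamma)}\Big|=0.
\]
\end{lemma}

\begin{proof}
Put $I_m:=\int_{\partial\Omega_m}|H|^2\rme^{-\pi|z|^2}|\rmd z|$. By \eqref{eq:local}, $\sum I_m<\infty$, so $\liminf mI_m=0$. The residue theorem and the Cauchy--Schwarz inequality bound the sum by $C(mI_m)^{1/2}$. If $H$ vanishes on $\Gamma$, then $H/G$ is entire and its maximum modulus on $\partial\Omega_m$ tends to zero by \eqref{eq:local}. Thus $H=0$.
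\end{proof}

\section{The set of counterexamples obeys a zero--one law}

\begin{theorem}\label{thm:law}
Let $\Gamma$ be separated with $D^-(\Gamma)\ge1$.
\begin{enumerate}
\item[(a)] If $\Gamma$ has infinite excess, then it is a Liouville set, no Hermite sum is a counterexample, and $\frC(\Gamma)$ is meagre in $L^2(\bbR)$.
\item[(b)] Otherwise, $\Gamma$ is not a Liouville set, and the interior of $\frC(\Gamma)$ contains all Hermite sums except the scalar multiples of finitely many. In particular, this interior is dense.
\end{enumerate}
\end{theorem}

We start with part (b), for which $D^-(\Gamma)>0$ is enough.

\begin{lemma}\label{lem:algebraic}
Let $D^-(\Gamma)>0$. A rational function that is real at almost all points of $\Gamma$ is constant. Two polynomials whose moduli agree on $\Gamma$ agree up to global phase.
\end{lemma}

\begin{proof}
The arguments of the large points of $\Gamma$ accumulate at every direction. So if a polynomial in $\Re z$ and $\Im z$ vanishes at almost all points of $\Gamma$, its leading homogeneous part vanishes, and the polynomial is zero. Apply this to $\Im(A\overline B)$ and $|A|^2-|B|^2$, for $A,B\in\bbC[z]$.
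\end{proof}

The next lemma is the source of our counterexamples. Its proof is a second-order argument of the kind used in rigidity theory \cite{Connelly} and in control theory \cite[Ch.~20]{AS}.

\begin{lemma}\label{lem:stress}
Let $D^-(\Gamma)>0$, let $G$ be a generating function of $\Gamma$ and let $F\ne0$ be a polynomial. If $F$ is not an interior point of $\frC(\Gamma)$, then there is a polynomial $P\ne0$ such that
\[
F(\gamma)P(\gamma)/G'(\gamma)
\]
is real for almost all $\gamma\in\Gamma$. If $F\notin\frC(\Gamma)$, then $P$ can be chosen such that almost all of these numbers are positive.
\end{lemma}

\begin{proof}
Choose a non-empty finite set $W\subset\Gamma$ that contains no zero of $F$ and is so large that $G_0:=G/Q\in\calF^2$, where $Q(z):=\prod_{w\in W}(z-w)$. Let $\Gamma_0:=\{\gamma\in\Gamma\setminus W:F(\gamma)\ne0\}$. For a finite set $S\subset\Gamma_0$ and $t\in\bbR^S$, put
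\[
F_t(z):=F(z)+\sum_{\gamma\in S}(\rme^{\rmi t_\gamma}-1)\frac{F(\gamma)G_0(z)}{G_0'(\gamma)(z-\gamma)}.
\]
Then $F_t\in\calF^2$ and $|F_t|=|F|$ on $\Gamma\setminus W$. For small $t\ne0$, we have $F_t\not\sim F$, because $F_t=F$ at some but not all points of $\Gamma_0$. Hence $F\in\frC(\Gamma)$ if the map
\[
\Phi(t):=\big(|F_t(w)/F(w)|^2-1\big)_{w\in W}\in\bbR^W
\]
has arbitrarily small zeros $t\ne0$. Define $a_\gamma\in\bbC^W$ by
\[
a_\gamma(w):=\frac{F(\gamma)G_0(w)}{G_0'(\gamma)F(w)(w-\gamma)}.
\]
Then $F_t(w)/F(w)=1+\sum(\rme^{\rmi t_\gamma}-1)a_\gamma(w)$, so that $\partial\Phi/\partial t_\gamma=-2\Im a_\gamma$ at $t=0$.

Suppose that the vectors $\Im a_\gamma$, $\gamma\in\Gamma_0$, span $\bbR^W$. Choose $S$ with $\#S>\#W$ such that those with $\gamma\in S$ already span. The implicit function theorem gives the required zeros. The same argument works for every function in $\calF^2$ close to $F$, since it involves only open conditions on finitely many values. So $F$ is an interior point of $\frC(\Gamma)$.

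If $F$ is not an interior point, there is therefore a vector $b\in\bbR^W\setminus\{0\}$ such that $m_\gamma:=b\cdot a_\gamma$ is real for all $\gamma\in\Gamma_0$. We have $m_\gamma=F(\gamma)P_b(\gamma)/G'(\gamma)$ with the polynomial
\[
P_b(z):=Q(z)\sum_{w\in W}\frac{b_wG_0(w)}{F(w)(w-z)}.
\]
The map $b\mapsto P_b$ is injective, and the first claim follows.

If $b'$ is another such vector, then $P_{b'}/P_b$ is a real constant by Lemma~\ref{lem:algebraic}. Hence $b'\in\bbR b$, and the vectors $\Im a_\gamma$ span $b^\perp$. Almost all $m_\gamma$ are non-zero. It remains to show that $F\in\frC(\Gamma)$ if both signs occur infinitely often.

In that case, choose $S$ such that the $\Im a_\gamma$, $\gamma\in S$, span $b^\perp$ and each sign occurs more than $2\#W$ times on $S$. Near zero, $M:=\{t\in\bbR^S:\Phi(t)\in\bbR b\}$ is a manifold of dimension at least two, with tangent space $\{t:\sum t_\gamma\Im a_\gamma=0\}$. Moreover,
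\[
b\cdot\Phi(t)=-\sum_\gamma m_\gamma t_\gamma^2+\sum_wb_w\Big|\sum_\gamma t_\gamma a_\gamma(w)\Big|^2+O(|t|^3).
\]
For either sign, there is a real $t\ne0$ with $\sum t_\gamma a_\gamma=0$ that is supported where $m_\gamma$ has this sign. These two vectors are tangent to $M$. Thus $b\cdot\Phi$ takes both signs on every small punctured coordinate ball about zero in $M$. Such a ball is connected, so it contains a zero of $b\cdot\Phi$. On $M$, this is a zero of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Let $W\subset\Gamma$ be a finite set of least cardinality such that some non-zero $G_0\in\calF^2$ vanishes on $\Gamma\setminus W$. As $G_0$ is non-constant and bounded on $\Gamma$, the set $\Gamma$ is not a Liouville set. If $W$ is empty, adding large multiples of $G_0$ shows that $\frC(\Gamma)=L^2(\bbR)$.

Otherwise, minimality shows that $G_0$ has no zero in $W$. It also has no multiple zero and no zero outside $\Gamma$: if $a$ were one, then $G_0(z)(z-w)/(z-a)$, with $w\in W$, would contradict minimality. So $G_0(z)\prod_{w\in W}(z-w)$ is a generating function.

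Let $F_1,F_2$ be non-zero polynomials outside the interior of $\frC(\Gamma)$, and take $P_1,P_2$ from Lemma~\ref{lem:stress}. By Lemma~\ref{lem:algebraic}, $F_2P_2/(F_1P_1)$ is constant. Hence $F_2$ divides $F_1P_1$. For fixed $F_1$, this leaves finitely many $F_2$ up to scalars. The remaining polynomials are dense.
\end{proof}

Part (a) rests on the following extension of the Iyer--Pfluger theorem to the critical density.

\begin{proposition}\label{prop:liouville}
A separated set $\Gamma$ with $D^-(\Gamma)\ge1$ and infinite excess is a Liouville set.
\end{proposition}

\begin{proof}
Suppose that $H\in\calF^2$ is non-constant and bounded on $\Gamma$. We may assume that $\|H\|\le1$ and that $|H|\le1$ on $\Gamma$. Put $u:=\log^+|H|$ and $\Delta(z):=\pi|z|^2/2-u(z)\ge0$. We show that $H$ has almost maximal growth close to every large point of $\Gamma$, and use this to interpolate on almost all of $\Gamma$.

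\emph{Step 1: A mean value inequality.} For a disc $B$ of radius $\rho\ge1$ and $\gamma\in\Gamma\cap B$, let
\[
\ell_{B,\gamma}(z):=\prod_{\mu\in\Gamma\cap B,\,\mu\ne\gamma}\frac{z-\mu}{\gamma-\mu}.
\]
Separation gives $\sum_{\mu}\log(2\rho/|\gamma-\mu|)\le C\rho^2$. So there is a constant $A\ge1$, depending only on $\Gamma$, with $\sum_\gamma|\ell_{B,\gamma}|\le\rme^{A\rho^2}$ on $\overline B$.

Let $B=B(z,\rho)$ and assume that $u(z)\ge2A\rho^2$. The function $H-\sum_\gamma H(\gamma)\ell_{B,\gamma}$ vanishes on $\Gamma\cap B$. Its modulus is at least $|H(z)|/2$ at $z$ and at most $2\max\{|H|,\rme^{A\rho^2}\}$ on $\partial B$. Since $D^-(\Gamma)\ge1$, Jensen's formula yields
\begin{equation}\label{eq:jensen}
u(z)+\frac{\alpha\pi\rho^2}{2}\le\operatorname*{mean}_{\partial B(z,\rho)}\max\{u,A\rho^2\},
\end{equation}
for every $\alpha<1$ and all $\rho\ge\rho_\alpha$. Here, $\rho_\alpha$ is independent of $z$.

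\emph{Step 2: We have $\min_{|z|=r}\Delta(z)=o(r^2)$.} We follow the non-degeneracy argument for the obstacle problem \cite{Caffarelli}. Fix $0<\alpha'<\alpha<1$, $\rho=\rho_\alpha$ and a point $z_0$ with $u(z_0)\ge2A\rho^2$. For $r>\rho$, let the maximum $\mathfrak m$ of $u(z)-\alpha'\pi|z-z_0|^2/2$ over $|z-z_0|\le r$ be attained at $z_1$. Then $u(z_1)\ge\mathfrak m\ge2A\rho^2$.

If $|z_1-z_0|\le r-\rho$, then on $\partial B(z_1,\rho)$ we have
\[
\max\{u(z),A\rho^2\}\le\mathfrak m+\alpha'\pi|z-z_0|^2/2.
\]
The right-hand side has mean $u(z_1)+\alpha'\pi\rho^2/2$, contradicting \eqref{eq:jensen}. Therefore $u(z_1)\ge\alpha'\pi(r-\rho)^2/2$. As $|z_1|\le r+|z_0|$ and $\alpha'<1$ is arbitrary, the claim follows from the maximum principle.

\emph{Step 3: Every sequence $\gamma_n\to\infty$ in $\Gamma$ has a subsequence along which there are $z_n$ with $|z_n-\gamma_n|=o(r_n)$ and $\Delta(z_n)=o(r_n^2)$, where $r_n:=|\gamma_n|$.} Call $a\in\bbC\setminus\{0\}$ good if, for each $\eta>0$, the infimum of $\Delta$ over $B(ar_n,\eta r_n)$ is $o(r_n^2)$. Equivalently, there are $z_n$ with $z_n/r_n\to a$ and $\Delta(z_n)=o(r_n^2)$. By Step~2, we can pass to a subsequence for which a good point exists and $\gamma_n/r_n$ converges. The good points form a closed subset of $\bbC\setminus\{0\}$.

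Let $a$ be good, let $0<s<|a|$ satisfy $2As^2<\pi(|a|-s)^2/2$, and put $\rho=sr_n$. For large $n$, inequality \eqref{eq:jensen} applies at $z_n$, and $\pi|z|^2/2\ge2A\rho^2$ on $\partial B(z_n,\rho)$. Subtracting \eqref{eq:jensen} from the mean of $\pi|z|^2/2$ gives
\[
\operatorname*{mean}_{\partial B(z_n,\rho)}\min\{\Delta,A\rho^2\}\le\Delta(z_n)+\frac{(1-\alpha)\pi\rho^2}{2}.
\]
Since $\alpha<1$ is arbitrary, this mean is $o(r_n^2)$. So every point at distance $s$ from $a$ is good, and the set of good points is open. By connectedness, $\lim\gamma_n/r_n$ is good.

\emph{Step 4: For almost all $\gamma\in\Gamma$, there is $L_\gamma\in\calF^2$ with}
\begin{equation}\label{eq:approx}
\|L_\gamma\|+\sup_{\Gamma}|L_\gamma-\mathbf 1_{\{\gamma\}}|\le\rme^{-|\gamma|^2/2}.
\end{equation}
Arguing by contradiction, it suffices to construct $L_\gamma$ for the large members $\gamma=\gamma_n$ of a subsequence as in Step~3. Write $r=r_n$.

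We use Cartan's minimum modulus theorem \cite[Ch.~I, Thm.~11]{Levin}. If $h$ is holomorphic on $|z|\le2\rme R$ and $h(0)=1$, then $\log|h|\ge-C\log\max|h|$ on $|z|\le R$, outside discs whose radii sum to at most $R/8$. The constant $C$ is absolute.

Fix a small $\eta>0$, and take $h=H(z_n+\cdot)/H(z_n)$ and $R=\eta r$. For large $n$, we have $\log\max|h|\le C\eta r^2$. Thus $\log|H|\ge(\pi/2-C\eta)r^2$ on $\partial B(z_n,\rho)$, for a set of radii $\rho\in[R/2,R]$ of measure at least $R/4$. The radii for which this circle comes within $r^{-2}$ of $\Gamma$ have measure $O(1)$, and we choose $\rho$ to avoid them. The disc $B:=B(z_n,\rho)$ contains $\gamma$. If $\eta$ is small enough in terms of $A$, then $|\ell_{B,\gamma}/H|\le\rme^{-r^2}$ on $\partial B$. Define the entire function
\[
L_\gamma(z):=\frac1{2\pi\rmi}\int_{\partial B}\frac{H(\zeta)-H(z)}{\zeta-z}\,\frac{\ell_{B,\gamma}(\zeta)}{H(\zeta)}\,\rmd\zeta.
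\]
By Cauchy's formula, for $z\notin\partial B$,
\[
|L_\gamma(z)-\mathbf 1_B(z)\ell_{B,\gamma}(z)|\le\frac{r\rme^{-r^2}|H(z)|}{\operatorname{dist}(z,\partial B)}.
\]
On $\Gamma$, the right-hand side is at most $r^3\rme^{-r^2}$. Outside $B(z_n,\rho+1)$, we obtain $|L_\gamma|\le r\rme^{-r^2}|H|$. This disc lies in the annulus $\big||z|-r\big|\le2\eta r$, so the maximum principle gives $|L_\gamma(z)|\rme^{-\pi|z|^2/2}\le r\rme^{-(1-4\pi\eta)r^2}$ inside it. These bounds imply \eqref{eq:approx}.

\emph{Step 5: Conclusion.} Choose a cofinite subset $\Gamma_1\subset\Gamma$ on which \eqref{eq:approx} holds and $\sum_{\gamma\in\Gamma_1}\rme^{-|\gamma|^2/2}<1$. For $c\in\ell^\infty(\Gamma_1)$, the series $\sum c_\gamma L_\gamma$ converges in $\calF^2$. Restricting it to $\Gamma_1$ defines an operator on $\ell^\infty(\Gamma_1)$ at distance less than one from the identity. This operator is onto. Hence some function in $\calF^2$ vanishes at all points of $\Gamma_1$ except exactly one, which contradicts infinite excess.
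\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
The zero signal is determined because $\Gamma$ is a uniqueness set. Let $F$ be a polynomial of degree $k$, and let $H\in\calF^2$ satisfy $|H|=|F|$ on $\Gamma$. Subtract from $H$ its Taylor terms of degree less than $k$ and divide by $z^k$. The result lies in $\calF^2$ and is bounded on $\Gamma$, so it is constant by Proposition~\ref{prop:liouville}. Thus $H$ is a polynomial, and $H\sim F$ by Lemma~\ref{lem:algebraic}.

Now let $C_n$ be the set of $F\in\calF^2$ for which there is an $H\in\calF^2$ with $\|H\|\le n$, $|H|=|F|$ on $\Gamma$ and
\[
\min_{\alpha\in\bbR}\max_{|z|\le1}|H(z)-\rme^{\rmi\alpha}F(z)|\ge1/n.
\]
Then $\frC(\Gamma)=\bigcup_nC_n$. Each $C_n$ is closed by Montel's theorem and Fatou's lemma. It contains no polynomial and is therefore nowhere dense.
\end{proof}

\begin{example}
Let $\Gamma\supset\Lambda$ be separated. If $H\in\calF^2$ vanishes at almost all points of $\Lambda$, then $H/\sigma$ is rational, as one sees by clearing its poles and estimating on $\partial\Omega_m$. Conversely, $\sigma(z)/(z(z-\omega_1))$ lies in $\calF^2$. So $\Gamma$ has infinite excess exactly if $\Gamma\setminus\Lambda$ is infinite. With finitely many additional samples, the counterexamples contain an open dense set. With infinitely many, however sparse, they are meagre.
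\end{example}

\section{The Gaussian is a counterexample on critical lattices}

On $\Lambda$ itself, one can read off from the measurements whether a signal is determined.

\begin{theorem}\label{thm:lattice}
For every lattice $\Lambda$ of density one,
\[
\frC(\Lambda)=\Big\{f\in L^2(\bbR):\sum_{\lambda\in\Lambda}|\calG f(\lambda)|>2\max_{\lambda\in\Lambda}|\calG f(\lambda)|\Big\},
\]
where the sum may be infinite. This set is open and dense.
\end{theorem}

\begin{proof}
Let $F\ne0$ and $c_\lambda:=F(\lambda)/\sigma'(\lambda)$. Then $|c_\lambda|=|\calG f(\lambda)|$, and the sequence $c$ determines $F$ by Lemma~\ref{lem:residue}.

Suppose that $\sum|c_\lambda|\le2|c_{\lambda_0}|$. If $c'$ comes from a function in $\calF^2$ and has the same moduli, then $\sum c'_\lambda=0$ by Lemma~\ref{lem:residue}. This forces equality in the triangle inequality, so that $c'_\lambda=-c'_{\lambda_0}|c_\lambda|/|c_{\lambda_0}|$ for $\lambda\ne\lambda_0$. Hence $F$ is determined.

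Conversely, let $F$ be determined. If $(d_\lambda)$ is finitely supported with sum zero, then $\sigma(z)\sum d_\lambda/(z-\lambda)$ lies in $\calF^2$. We may therefore change finitely many $c_\lambda$ in any way that preserves their sum.

It follows that all $c_\lambda$ lie on a line through zero. Indeed, if $c$ has finite support, then $\sum c_\lambda=0$, so $c$ can be changed into $\overline c$ and must be a multiple of it. If $c$ has infinite support and two entries are linearly independent over $\bbR$, then reflecting both in the line spanned by their sum would give an inequivalent signal with the same measurements. So we may assume that $c$ is real.

Suppose that $c$ has two positive and two negative entries. Replace the positive pair by non-real numbers with the same moduli and a sum that is smaller by some small $\eta>0$. Change the negative pair in the same way, so that its sum increases by $\eta$. The new entries do not lie on a line, which is a contradiction. So, after a change of sign, at most one entry is negative. By Lemma~\ref{lem:residue}, there is exactly one such entry $c_{\lambda_0}$, and $\sum|c_\lambda|=2|c_{\lambda_0}|$.

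The set is open because the sum is lower semicontinuous in $f$ and the maximum is continuous. It is dense by \cite{ABW}, or by Theorem~\ref{thm:law}(b).
\end{proof}

The exponential multipliers used in \cite{ABW} show that determined signals cannot be very well localised.

\begin{corollary}
Let $f\ne0$ satisfy $|\calG f(z)|=O(\rme^{-s|z|})$ for every $s>0$. Then $f$ is a counterexample on every lattice of density one. In particular, the Gaussian lies in $\frC(\bbZ^2)$.
\end{corollary}

\begin{proof}
Otherwise, we may assume that $c_\lambda\ge0$ for all $\lambda\ne\lambda_0$, and that $c_{\lambda_1}>0$ for some $\lambda_1\ne\lambda_0$. The function $E(z):=\exp\big(\pi\overline{(\lambda_1-\lambda_0)}(z-\lambda_0)\big)$ is real on $\Lambda$, and $(E-1)^2F\in\calF^2$. All terms $c_\lambda(E(\lambda)-1)^2$ are non-negative, and the one at $\lambda_1$ is positive. This contradicts Lemma~\ref{lem:residue}.
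\end{proof}

\section{Perturbations of size less than $3/4$ do not restore uniqueness}

\begin{definition}
A \emph{perturbation} of $\Lambda$ is a set $\Gamma$ consisting of pairwise distinct points $\lambda':=\lambda+\delta_\lambda$, for $\lambda\in\Lambda\setminus S$, and of a set $W$ of further points, where $S\subset\Lambda$ and $W$ are finite and
\[
\kappa:=\limsup_{|\lambda|\to\infty}|\lambda||\delta_\lambda|<\infty.
\]
We call $\kappa$ its \emph{size} and $\nu:=\#W-\#S\in\bbZ$ its \emph{number of added points}.
\end{definition}

Thus, finitely many points may be moved arbitrarily. Every perturbation is separated and has density one.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a perturbation of a lattice of density one, and let $f\ne0$ be a Hermite sum of degree $k$. If $\kappa<3/4$, then $f\in\frC(\Gamma)$, whatever the value of $\nu$. The same conclusion holds if $\kappa<1$ and $\nu<k$.
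\end{theorem}

We collect some estimates for this section and the next. Let $\Lambda_R:=\{\lambda\in\Lambda:|\lambda|>R\}$, and let $2d$ be the minimal distance in $\Lambda$. Comparison with integrals gives
\begin{equation}\label{eq:sum2}
\sum_{\mu\in\Lambda}\frac{\langle\mu\rangle^{-a}}{\langle\mu-z\rangle^{2}}\le C\frac{\log\langle z\rangle}{\langle z\rangle^{a}},\qquad0<a<2,
\end{equation}
and
\begin{equation}\label{eq:sum1}
\sum_{\mu\in\Lambda}\frac{\langle\mu\rangle^{-a}}{\langle\mu-z\rangle}\le
\begin{cases}C\langle z\rangle^{1-a},&1<a<2,\\ C\langle z\rangle^{-1}\log\langle z\rangle,&a\ge2.\end{cases}
\end{equation}
Suppose that $|\delta_\mu|\le\min\{|\mu|^{-3/4},d/2\}$ on $\Lambda_R$, with $R\ge2$. Then \eqref{eq:sum2} implies, for $\lambda\in\Lambda_R$,
\begin{equation}\label{eq:linearise}
\sum_{\mu\in\Lambda_R\setminus\{\lambda\}}\Big|\log\Big(1+\frac{\delta_\mu}{\mu-\lambda'}\Big)-\frac{\delta_\mu}{\mu-\lambda}\Big|\le C|\lambda|^{-1/2},
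\end{equation}
while \eqref{eq:sigma} gives
\begin{equation}\label{eq:sigmashift}
\frac{\sigma(\lambda')}{\delta_\lambda}=\epsilon_\lambda\rme^{\pi|\lambda|^2/2+\pi\overline\lambda\delta_\lambda}\big(1+O(|\delta_\lambda|)\big).
\end{equation}
The left-hand side means $\sigma'(\lambda)$ if $\delta_\lambda=0$. Finally, we partition $\Lambda$ into the \emph{blocks} $\mu+\{0,\omega_1,\omega_2,\omega_1+\omega_2\}$, $\mu\in2\Lambda$. Each block has one point with $\epsilon_\lambda=1$ and three with $\epsilon_\lambda=-1$. This imbalance produces the constant $3/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $\kappa<1$ and $F\notin\frC(\Gamma)$. We must show that $\nu\ge k$ and $\kappa\ge3/4$. Enlarging $S$ and $W$, we may take $\Lambda\setminus S=\Lambda_R$ with $R$ large. Put
\[
G(z):=\sigma(z)\frac{\prod_{w\in W}(z-w)}{\prod_{\mu\in S}(z-\mu)}\prod_{\mu\in\Lambda_R}\frac{1+\delta_\mu/(\mu-z)}{1+\delta_\mu/\mu}.
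\]
The factors of the last product equal $1+z\delta_\mu/(\mu'(\mu-z))$. By \eqref{eq:sum1} with $a=2$, those with $|\mu-z|\ge d$ have a product of modulus at most $\langle z\rangle^C$. There is at most one other factor, and its pole is cancelled by $\sigma$. So $G$ is a generating function of $\Gamma$.

Let $t_\lambda:=\pi\Im(\overline\lambda\delta_\lambda)$, so that $\limsup|t_\lambda|\le\pi\kappa$. Define
\[
\theta(z):=\Im\sum_{\mu\in\Lambda_R}\frac{\delta_\mu}{\pi}\int_{B(\mu,1)}\Big(\frac1{\zeta-z}-\frac1\zeta\Big)\rmd A(\zeta).
\]
The mean of $1/(\zeta-z)$ over $B(\mu,1)$ equals $1/(\mu-z)$ if $|\mu-z|\ge1$, and $\overline{\mu-z}$ otherwise. By \eqref{eq:sum2}, $\theta$ is therefore Lipschitz and $\nabla\theta\to0$ at infinity. By \eqref{eq:linearise} and \eqref{eq:sigmashift}, there is a unimodular constant $c$ with
\begin{equation}\label{eq:phase}
\frac{G'(\lambda')}{|G'(\lambda')|}=c\,\epsilon_\lambda\Big(\frac\lambda{|\lambda|}\Big)^\nu\rme^{\rmi t_\lambda+\rmi\theta(\lambda)}+o(1).
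\end{equation}
The mean of $1/(\zeta-z)-1/\zeta$ over the circle $|z|=r$ is $-1/\zeta$ for $|\zeta|<r$, and zero for $|\zeta|>r$. Hence
\begin{equation}\label{eq:drift}
\operatorname*{mean}_{|z|=r}\theta=-\frac1\pi\sum_{R<|\mu|\le r}\frac{t_\mu}{|\mu|^2}+o(1).
\end{equation}

Take $P$ from the second part of Lemma~\ref{lem:stress}, and put $j:=k+\deg P-\nu$. By \eqref{eq:phase}, there is a unimodular constant $c'$ such that $U(z):=c'(z/|z|)^j\rme^{-\rmi\theta(z)}$ satisfies
\begin{equation}\label{eq:match}
\rme^{\rmi t_\lambda}=-\epsilon_\lambda U(\lambda)+o(1).
\end{equation}
Note that $\nabla U\to0$ at infinity, and that every $z$ is within bounded distance of both $2\Lambda$ and $\Lambda\setminus2\Lambda$.

Using \eqref{eq:match} on $\Lambda\setminus2\Lambda$, we see that $U$ stays away from $-1$ outside a large disc. There, $U=\rme^{\rmi\psi}$ with $\psi$ continuous and $|\psi|\le\pi\kappa+o(1)$. So the winding number $j$ of $U$ is zero, which proves $\nu\ge k$. Moreover, $\theta+\psi$ is constant outside the disc, so $\theta$ is bounded.

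Now suppose that $\kappa<3/4$. Using \eqref{eq:match} on $2\Lambda$, we obtain $|\psi|\ge\pi-\pi\kappa-o(1)$. So $|\psi|\ge\pi/4+\eta$ outside a large disc, for some $\eta>0$. By connectedness, $\psi$ has constant sign there. We take it to be positive; the other case is symmetric. Then
\[
t_\lambda=\begin{cases}\psi(\lambda)+o(1),&\lambda\notin2\Lambda,\\ \psi(\lambda)-\pi+o(1),&\lambda\in2\Lambda.\end{cases}
\]
The sum of the $t_\lambda$ over the block at $\mu$ is $4\psi(\mu)-\pi+o(1)$, which is at least $\eta$ for large $\mu$. The weight $|\lambda|^{-2}$ varies by $O(|\mu|^{-3})$ on this block, and the blocks cut by the circle of radius $r$ contribute $O(1/r)$ to \eqref{eq:drift}. Hence the sum in \eqref{eq:drift} tends to infinity. This contradicts the boundedness of $\theta$.
\end{proof}

\section{The constant $3/4$ is attained}

\begin{theorem}\label{thm:construction}
Let $\Lambda$ be a lattice of density one, and let $f\ne0$ be a Hermite sum of degree $k$. There is a perturbation $\Gamma$ of $\Lambda$ with $\kappa=3/4$ and $\nu=k$ on which $f$ is determined. On every proper subset of $\Gamma$, the signal $f$ is a counterexample.
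\end{theorem}

Our strategy is to make the argument of $G'/F$ the same at all zeros of $G$ but one. By \eqref{eq:sigmashift}, rotating $\lambda$ about the origin through the angle $t_\lambda/(\pi|\lambda|^2)$ turns the derivative of $G$ at this zero by about $t_\lambda$. The choice
\[
\tau_\lambda:=\begin{cases}3\pi/4,&\lambda\in2\Lambda,\\-\pi/4,&\lambda\in\Lambda\setminus2\Lambda,\end{cases}
\]
gives $\epsilon_\lambda\rme^{\rmi\tau_\lambda}=\rme^{3\pi\rmi/4}$ and has sum zero on each block. The phases have to agree exactly, however, and each rotation affects all other points. To first order, this interaction is given by
\[
(Kv)_\lambda:=\sum_{\mu\in\Lambda_R\setminus\{\lambda\}}\frac{v_\mu}{\pi|\mu|^2}\Re\frac\mu{\mu-\lambda},\qquad\lambda\in\Lambda_R.
\]
Let $X_\beta$ be the Hilbert space of real sequences on $\Lambda_R$ with norm given by $\|v\|_\beta^2:=\sum|\lambda|^{2\beta-2}v_\lambda^2$. The operator $K$ is not small on this space, but it is almost positive.

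\begin{lemma}\label{lem:linear}
There are $\beta\in(0,1/25)$ and $C>0$ such that, for all $R\ge2$, the operator $I+K$ is bounded and invertible on $X_\beta$, its inverse has norm at most two, and
\[
|(Kv)_\lambda|\le C|\lambda|^{-\beta/2}\|v\|_\beta.
\]
\end{lemma}

\begin{proof}
In the coordinates $x_\lambda:=|\lambda|^{\beta-1}v_\lambda$ of $\ell^2$, the kernel of $K$ is bounded by $|\lambda|^{\beta-1}|\mu|^{-\beta}/|\mu-\lambda|$. Schur's test with the weight $1/|\lambda|$, together with \eqref{eq:sum1}, shows that $K$ is bounded. The pointwise estimate follows from the Cauchy--Schwarz inequality and \eqref{eq:sum2} with $a=2\beta$.

The numbers $A_{\lambda\mu}:=\Re(\mu/(\mu-\lambda))$ satisfy $A_{\lambda\mu}+A_{\mu\lambda}=1$. Let $v$ be finitely supported, and put $y_\lambda:=v_\lambda/|\lambda|^2$. Symmetrising, we find that
\[
2\pi\langle Kv,v\rangle_\beta=\sum_{\lambda\ne\mu}y_\lambda y_\mu\big(\min\{|\lambda|,|\mu|\}^{2\beta}+E_{\lambda\mu}\big),
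\]
where $E$ is symmetric and $E_{\lambda\mu}=(|\mu|^{2\beta}-|\lambda|^{2\beta})A_{\mu\lambda}$ for $|\mu|\ge|\lambda|$. The kernel $\min\{|\lambda|,|\mu|\}^{2\beta}$ is positive semidefinite, and its missing diagonal contributes at most $R^{-2}\|v\|_\beta^2$.

Write $s:=\big|\log|\mu/\lambda|\big|$. Then $E_{\lambda\mu}=0$ if $s=0$, and otherwise
\[
|E_{\lambda\mu}|\le|\lambda\mu|^\beta\frac{2\sinh(\beta s)}{\rme^s-1}\le C_0\beta|\lambda\mu|^\beta\rme^{-s/2},
\]
with $C_0$ absolute. So the contribution of $E$ is at most
\[
C_0\beta\sum_{\lambda,\mu}\frac{|x_\lambda x_\mu|}{|\lambda\mu|}\rme^{-s/2}
\le C_0\beta\sum_\lambda x_\lambda^2\sum_\mu\frac{\rme^{-s/2}}{|\mu|^2}.
\]
The inner sum is bounded by a constant depending only on $\Lambda$. For small $\beta$, we conclude that $\langle(I+K)v,v\rangle_\beta\ge\frac12\|v\|_\beta^2$ on $X_\beta$. The Lax--Milgram theorem finishes the proof.
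\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
We may assume that $F$ is monic. Fix $w$ with $|w|<1/2$ and $F(w)\ne0$, and fix $\beta$ as in Lemma~\ref{lem:linear}. Let $R$ be large, so that in particular all zeros of $F$ lie in $B(0,R/2)$. Put $S:=\Lambda\setminus\Lambda_R$ and $n:=\#S+k-1$. Unless stated otherwise, constants are independent of $R$ and of the parameters $v$ and $s$ below. We will rotate the points of $\Lambda_R$, and replace $S$ by $w$ and $n$ points on a small circle around $w$.

\emph{Step 1: The rotated points.} The set
\[
\mathcal V:=\big\{v\in\bbR^{\Lambda_R}:|v_\lambda|\le R^{1/4}|\lambda|^{-\beta/2}\text{ for all }\lambda\big\}
\]
is convex, and compact in the product topology. For $v\in\mathcal V$, put $t:=\tau+v$ and $\lambda':=\lambda\exp(\rmi t_\lambda/(\pi|\lambda|^2))$. Then $|t_\lambda|\le\pi|\lambda|^{1/4}$, so $\delta_\lambda=\lambda'-\lambda$ satisfies
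\begin{equation}\label{eq:delta}
|\delta_\lambda|\le|\lambda|^{-3/4},\qquad\delta_\lambda=\frac{\rmi t_\lambda}{\pi\overline\lambda}+O(|\lambda|^{-5/2}).
\end{equation}
Since $v_\lambda\to0$, we have $\limsup|\lambda||\delta_\lambda|=3/4$.

Series and products over $\Lambda_R$ will be limits over $|\mu|\le r$ as $r\to\infty$. We claim that
\begin{equation}\label{eq:tau}
\bigg|\sum_{\mu\in\Lambda_R,\,|\mu-z|\ge d}\frac{\tau_\mu}{\overline\mu(\mu-z)}\bigg|\le C\frac{\log\langle z\rangle}{\langle z\rangle}.
\end{equation}
Because $\tau$ has sum zero on blocks, a complete block away from $z$ contributes
\[
O\big(|\mu|^{-2}|\mu-z|^{-1}+|\mu|^{-1}|\mu-z|^{-2}\big).
\]
These terms are summed by \eqref{eq:sum2} and \eqref{eq:sum1}. The points within bounded distance of $z$ or of the circle $|\mu|=R$ contribute $O(\log(R+|z|)/(R+|z|))$. The blocks cut by the circle $|\mu|=r$ contribute $O(1/r)$, locally uniformly in $z$. This proves \eqref{eq:tau}.

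Now define
\[
G_1(z):=\frac{\sigma(z)}{\prod_{\mu\in S}(z-\mu)}\prod_{\mu\in\Lambda_R}\Big(1+\frac{\delta_\mu}{\mu-z}\Big).
\]
By \eqref{eq:delta}, \eqref{eq:tau}, \eqref{eq:sum2} and \eqref{eq:sum1}, the logarithms of the factors with $|\mu-z|\ge d$ form a convergent series. The convergence is locally uniform in $z$ and uniform in $v$, and the sum is bounded by a constant that may depend on $R$. So $G_1$ is entire, depends continuously on $v$, and has simple zeros exactly at the points $\lambda'$.

\emph{Step 2: The circle.} On a small closed disc about $w$, the function $G_1/F$ has an argument $g(z,v)$ that is jointly continuous in $z$ and $v\in\mathcal V$. By compactness, $|g|\le M$ for some $M$ depending on $R$. Also, there is $\rho\in(0,1/n)$ such that $|g(z,v)-g(w,v)|\le1/4$ whenever $|z-w|\le\rho$ and $v\in\mathcal V$. Let
\[
\mathcal S:=\big\{s\in\bbR^n:|s_j|\le3M+9,\ |s_j-s_l|\le1/n\big\},
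\]
where the conditions apply to all $j$ and $l$. For $s\in\mathcal S$, the points $w_j:=w+\rho\rme^{2\pi\rmi j/n+\rmi s_j}$ are distinct and keep their cyclic order. Put
\[
Q(z):=(z-w)\prod_{j=1}^n(z-w_j),\qquad G:=QG_1.
\]
The zero set $\Gamma$ of $G$ is a perturbation of $\Lambda$ with $\kappa=3/4$ and $\nu=k$, and it contains no zero of $F$.

For $s=0$, we have $Q'(w_j)=n\rho^n>0$. The identity $\rme^{\rmi a}-\rme^{\rmi b}=2\rmi\sin(\frac{a-b}2)\rme^{\rmi(a+b)/2}$ then shows that, in general, $Q'(w_j)$ has argument
\[
s_j+\sum_{l\ne j}\frac{s_j+s_l}2=\frac n2(s_j+s_*),
\]
where $s_*$ is the average of the $s_l$. Let $h_j:=3\pi/4-g(w_j,v)$, with average $h_*$, and define
\[
\tilde s_j:=(2h_j-h_*)/n.
\]
Then $\tilde s\in\mathcal S$, and $\tilde s$ depends continuously on $(v,s)$. If $\tilde s=s$, then $\frac n2(s_j+s_*)=h_j$. In that case, $G'(w_j)/F(w_j)$ has argument $3\pi/4$ for all $j$.

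\emph{Step 3: The phases at the rotated points.} For $\lambda\in\Lambda_R$, we have
\[
\frac{G'(\lambda')}{F(\lambda')}=\frac{\sigma(\lambda')}{\delta_\lambda}\,q(\lambda')\prod_{j=1}^n\frac{\lambda'-w_j}{\lambda'-w}\prod_{\mu\ne\lambda}\Big(1+\frac{\delta_\mu}{\mu-\lambda'}\Big),
\]
where
\[
q(z):=\frac{(z-w)^{n+1}}{F(z)\prod_{\mu\in S}(z-\mu)}.
\]
We compute the arguments of the four factors modulo $2\pi$.

By \eqref{eq:sigmashift} and \eqref{eq:delta}, the first has argument $3\pi/4+v_\lambda+O(|\lambda|^{-3/4})$.

For the second, let $b_\lambda\in(-\pi,\pi]$ be the argument of $q(\lambda)$. It does not depend on $(v,s)$. The function $q$ has $O(R^2)$ zeros and poles, all in $|z|\le R$, and $q(\infty)=1$. Hence
\[
|b_\lambda|\le\min\{\pi,CR^3/|\lambda|\}\le CR^{6\beta}|\lambda|^{-2\beta}.
\]
On the arc from $\lambda$ to $\lambda'$, we have $|z|>R$ and $\operatorname{dist}(z,S)\ge d$. Comparing each term below with its mean over a lattice cell gives
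\begin{align*}
\sum_{\mu\in S}\frac1{z-\mu}&=\int_{B(0,R)}\frac{\rmd A(\zeta)}{z-\zeta}+O(\log R)\\
&=\frac{\pi R^2}z+O(\log R).
\end{align*}
Since $n+1=\pi R^2+O(R)$, it follows that $q'/q=O(\log R)$ on the arc. So $q(\lambda')$ has argument $b_\lambda+O(|\lambda|^{-1/2})$.

The third factor has argument $O(n\rho/|\lambda|)=O(1/|\lambda|)$.

By \eqref{eq:linearise}, \eqref{eq:delta} and \eqref{eq:sum1}, the fourth has argument $(K\tau)_\lambda+(Kv)_\lambda+O(|\lambda|^{-1/2})$. The series for $Kv$ converges absolutely, and $(K\tau)_\lambda=O(|\lambda|^{-1/2})$ by \eqref{eq:tau}.

Altogether, $G'(\lambda')/F(\lambda')$ has argument
\begin{equation}\label{eq:outer}
\frac{3\pi}4+v_\lambda+(Kv)_\lambda+b_\lambda+e_\lambda(v,s),
\end{equation}
where $|e_\lambda|\le C|\lambda|^{-1/2}$. Each error term above is a continuous function of $(v,s)$ or a uniformly convergent series of such functions. Thus $e_\lambda$ is continuous on $\mathcal V\times\mathcal S$.

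\emph{Step 4: A fixed point.} The sequence $y:=b+e(v,s)$ satisfies $|y_\lambda|\le CR^{6\beta}|\lambda|^{-2\beta}$. So $\|y\|_\beta\le CR^{6\beta}$, and $y\in X_\beta$ depends continuously on $(v,s)$ by dominated convergence. Put $\tilde v:=-(I+K)^{-1}y$. Lemma~\ref{lem:linear} gives
\[
|\tilde v_\lambda|\le|y_\lambda|+|(K\tilde v)_\lambda|\le CR^{6\beta}|\lambda|^{-\beta/2}.
\]
As $6\beta<1/4$, we can fix $R$ so large that $\tilde v\in\mathcal V$.

The map $(v,s)\mapsto(\tilde v,\tilde s)$ is a continuous self-map of the compact convex set $\mathcal V\times\mathcal S$. By the Schauder--Tychonoff theorem, it has a fixed point. For this choice of parameters, Step~2 and \eqref{eq:outer} show that
\[
p_\gamma:=\rme^{3\pi\rmi/4}\frac{F(\gamma)}{G'(\gamma)}>0,\qquad\gamma\in\Gamma\setminus\{w\}.
\]
We define $p_w$ by the same formula.

\emph{Step 5: Uniqueness.} The curves $\partial\Omega_m$ stay a fixed distance away from $\Lambda$, and $\deg Q\ge\#S$. By Step~1, $G$ therefore satisfies the hypothesis of Lemma~\ref{lem:residue}. Applying that lemma to $F$ gives $\sum_{\gamma\ne w}p_\gamma=-p_w$. Now let $H\in\calF^2$ satisfy $|H|=|F|$ on $\Gamma$. A second application gives
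\[
\frac{H(w)}{F(w)}=\sum_{\gamma\in\Gamma\setminus\{w\}}\frac{p_\gamma}{|p_w|}\,\frac{H(\gamma)}{F(\gamma)}.
\]
This expresses a unimodular number as a convex combination, with positive weights, of unimodular numbers. So $H/F$ is constant on $\Gamma$. Since $\Gamma$ is a uniqueness set, $H\sim F$.

Finally, removing a point from $\Gamma$ leaves a perturbation with $\kappa=3/4$ and $\nu=k-1$. By Theorem~\ref{thm:lower}, $f$ is a counterexample on that set, and hence on all its subsets.
\end{proof}

For the Gaussian, no points are added: a rearrangement of $\bbZ^2$ determines it, although $\bbZ^2$ does not. This set has a generating function, so its excess is not infinite. By Theorem~\ref{thm:law}(b), it is not a Liouville set, and it determines only finitely many Hermite sums up to scalars.

\end{document}
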